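\documentclass[11pt,a4paper,leqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}
\usepackage{enumerate}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\theoremstyle{definition}
\newtheorem{question}[lemma]{Question}
\newtheorem{claim}[lemma]{Claim}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\vcd}{VC-dim}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\dom}{dom}

\title[Ample completions of four-dimensional partial cubes]{Four-dimensional partial cubes can require ample completions of unbounded VC-dimension}
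\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chepoi, Knauer, and Philibert proved that every partial cube of VC-dimension $2$ is contained in an ample partial cube of VC-dimension $2$. They later asked whether every partial cube of VC-dimension $d$ has an ample completion of VC-dimension $O(d)$. We show that for $d\ge 4$ there is no bound at all in terms of $d$. For every $k$ we construct a partial cube of VC-dimension at most $4$ such that every ample family, and more generally every complex of oriented matroids (COM), containing it has VC-dimension at least $k$. If this partial cube is covered by $r$ COMs, then one of them has VC-dimension at least $k-\lceil\log_2 r\rceil$. Thus both the completion approach and the covering approach to the sample compression conjecture fail already for isometric subgraphs of hypercubes. The examples are glued from region graphs of planar line arrangements, and they have labeled compression schemes of size $4$. The case of VC-dimension $3$ remains open.
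\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

A family $\cS$ of subsets of a finite set $X$ \emph{shatters} $Y\subseteq X$ if every subset of $Y$ is of the form $S\cap Y$ with $S\in\cS$. The largest size of a shattered set is the \emph{VC-dimension} $\vcd(\cS)$ \cite{VaCh}. A family shatters at least as many sets as it has members, and it is called \emph{ample} (also \emph{lopsided} or \emph{extremal}) when these two numbers agree \cite{BaChDrKo,BoRa,La}. The \emph{maximum} families, which have the largest possible size for their ground set and VC-dimension, are ample. Since ample families have a rich combinatorial and geometric structure, one would like to know which families are contained in an ample family of small VC-dimension.

Part of this structure is metric. The members of $\cS$ induce a subgraph of the hypercube on $X$, and $\cS$ is a \emph{partial cube} when this subgraph is isometric \cite{Dj}. Ample families are partial cubes. So are the tope graphs of oriented matroids and of \emph{complexes of oriented matroids} (COMs) \cite{BaChKn}, which generalize both. This gives a hierarchy
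\[
\text{ample families}\ \subset\ \text{COMs}\ \subset\ \text{partial cubes}\ \subset\ \text{set families}.
\]

The interest in moving down this hierarchy comes from learning theory. The sample compression conjecture \cite{FlWa,LiWa} asserts that families of VC-dimension $d$ have compression schemes of size $O(d)$. The first bound depending only on $d$ was exponential \cite{MoYe}, and it was recently lowered to $O(d^2\log^2 d)$ \cite{Cai}. Labeled schemes of size $d$ are known for maximum families \cite{FlWa}, for ample families \cite{MoWa}, and for COMs \cite{ChKnPh3}. A scheme for a family also serves its subfamilies. The conjecture would therefore follow if every family of VC-dimension $d$ could be \emph{completed} to an ample family of VC-dimension $O(d)$, or \emph{covered} by $2^{O(d)}$ such families \cite{FlWa,MoWa,RuRuBa}. For general set families, Chase, Chornomaz, Hanneke, Moran, and Yehudayoff \cite{ChChHaMoYe} showed that a completion may need VC-dimension $2^d-1$, and they asked whether some function of $d$ suffices \cite[Open Question~1]{ChChHaMoYe}.

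For partial cubes the evidence was more encouraging. Chepoi, Knauer, and Philibert \cite{ChKnPh1} proved that a partial cube of VC-dimension $2$ can be completed first to a COM and then to an ample family, with no increase of the VC-dimension. They proposed to study the completion problem for partial cubes of every VC-dimension. In \cite{ChKnPh2} they obtained ample completions of the same VC-dimension for oriented matroids and for complexes of uniform oriented matroids, and they found a partial cube of VC-dimension $3$ whose ample completions have VC-dimension at least $4$. They asked there whether there is a constant $c$ such that all partial cubes of VC-dimension $d$ have ample completions of VC-dimension at most $cd$, or even $d+c$.

In this paper, we show that partial cubes of VC-dimension at most $4$, which we call \emph{four-dimensional}, admit no bound whatsoever. For every $k$ we construct a four-dimensional partial cube $G_k$, on at most $2^{2^{7k}}$ coordinates, such that \emph{whenever $G_k$ is covered by $r$ COMs, one of them has VC-dimension at least $k-\lceil\log_2 r\rceil$}; the full statement is Theorem~\ref{thm:main}. The case $r=1$ answers the questions of \cite{ChKnPh2} in the negative, and hence also the question of \cite{ChChHaMoYe}. It shows moreover that it is already the first step of \cite{ChKnPh1}, from partial cubes to COMs, that breaks down. The general case rules out the covering approach. The graphs $G_k$ are not counterexamples to the compression conjecture: we deduce from \cite{ChKnPh1} that they have labeled schemes of size $4$. We do not settle the completion problem in VC-dimension $3$, the only dimension in which the existence of a bound is now undecided.

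Here is the idea of the construction. It is recursive, and each step adds one coordinate $x$ to a long sequence of layers, each layer consisting of copies of the previous step. The sign of $x$ is prescribed to be negative at the start of the sequence and positive at its end. In a COM, $x$ has to vanish somewhere in between. The layers are linked in such a way that it vanishes over an entire copy of the previous step, and this raises the VC-dimension by one. A partial cube can avoid this. We represent $x$ by a line sweeping the plane, so that its sign changes at different moments in different regions. The line stops at enough degenerate positions to ensure that, within a single copy, no relevant triangle of lines appears with both orientations. The resulting two-dimensional pieces are glued along an intersection-closed family whose members have at most two extreme points, which gives the bound $2+2$.

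The prescribed signs form a partial concept class in the sense of \cite{AlHaHoMo}. In \cite{AlHaHoMo,BoKiTh} one finds partial classes all of whose total extensions have large VC-dimension. Ours has a total extension of small VC-dimension, even an isometric one, and the obstruction concerns only the extensions that satisfy the elimination axiom of COMs.

\section{Preliminaries}

\subsection{Set families and partial cubes}
All ground sets are finite, and $[n]=\{1,\ldots,n\}$. The hypercube $Q(X)$ has the subsets of $X$ as vertices, two of them being adjacent when they differ in one element. We write $Q_m$ for $Q(X)$ when $|X|=m$, and we identify a family $\cS\subseteq 2^X$ with the subgraph that it induces. Thus $\cS$ is a \emph{partial cube} if any $S,S'\in\cS$ are joined within $\cS$ by a path of length $|S\triangle S'|$. It is convenient to count the empty family as a partial cube.

The \emph{trace} of $\cS$ on $Y\subseteq X$ is $\cS|_Y=\{S\cap Y: S\in\cS\}$. A trace of a partial cube is a partial cube, because the trace of a shortest path of $Q(X)$ becomes a shortest path of $Q(Y)$ once repetitions are removed.

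\subsection{COMs and ample families}
Let $\cL\subseteq\{-1,0,+1\}^X$ be a system of sign vectors. The \emph{composition} $Z\circ Z'$ equals $Z$ on the coordinates where $Z$ is nonzero and equals $Z'$ on the others. Consider the following conditions.
\begin{itemize}
\item[{\bf (C)}] $Z\circ Z'\in\cL$ for all $Z,Z'\in\cL$.
\item[{\bf (FS)}] $Z\circ -Z'\in\cL$ for all $Z,Z'\in\cL$.
\item[{\bf (SE)}] If $Z,Z'\in\cL$ and $Z_xZ'_x=-1$, then some $Z''\in\cL$ satisfies $Z''_x=0$ and $Z''_y=(Z\circ Z')_y$ for all $y$ with $Z_yZ'_y\ne-1$.
\end{itemize}
A \emph{COM} is a system satisfying (FS) and (SE) \cite{BaChKn}. It also satisfies (C), since $Z\circ Z'=Z\circ-(Z\circ -Z')$. We consider only COMs that contain a vector without zero entries. Such vectors are the \emph{topes}, and we identify a tope with the set of its positive coordinates. The VC-dimension of a COM is that of its family of topes. Every nonempty ample family is the family of topes of a COM \cite{BaChKn}. This is the only property of ample families used in our lower bounds.

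We say that a system $\cL$ \emph{shatters} $Y$ if every vector of $\{-1,+1\}^Y$ is the restriction of a vector of $\cL$. If a COM shatters $Y$ in this sense, then so does its family of topes, as one sees by composing with a fixed tope.

A collection of COMs, each on a ground set containing $X$, \emph{covers} $\cS\subseteq 2^X$ if every member of $\cS$ is the trace on $X$ of a tope of one of them. A single COM (respectively, ample family) that covers $\cS$ is a \emph{COM completion} (respectively, an \emph{ample completion}) of $\cS$. Note that we put no condition on the VC-dimension in this definition, and that we allow additional coordinates.

\subsection{Conditional antimatroids}
For $\cU\subseteq 2^X$ and $U\in\cU$, the set of \emph{extreme points} of $U$ is $\ex(U)=\{y\in U: U\setminus\{y\}\in\cU\}$. The family $\cU$ is a \emph{conditional antimatroid} \cite{BaChDrKo} if it contains $\varnothing$, is closed under intersection, and satisfies
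\begin{itemize}
\item[{\bf (A)}] if $U,U'\in\cU$ and $U'\subsetneq U$, then $\ex(U)\not\subseteq U'$.
\end{itemize}
Those containing $X$ are the convex geometries of \cite{EdJa}. By (A), one can pass from any member to any member contained in it by deleting one element at a time, without leaving $\cU$. If $Y$ is contained in some member of $\cU$, we denote the smallest such member by $\langle Y\rangle$.

\begin{lemma}\label{lem:extreme}
Let $\cU$ be a conditional antimatroid.
\begin{enumerate}[(i)]
\item If $U,U'\in\cU$ and $\ex(U)\subseteq U'$, then $U\subseteq U'$.
\item If $\langle Y\rangle$ is defined, then $\ex(\langle Y\rangle)\subseteq Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), apply (A) to $U\cap U'$ and $U$. For (ii), deleting an extreme point outside $Y$ would give a smaller member containing $Y$.
\end{proof}

\section{Gluing partial cubes}

In this section we describe the operation by which our examples are assembled. Let $\cU\subseteq 2^X$ be a conditional antimatroid. A \emph{compatible system} over $\cU$ assigns to each $U\in\cU$ a partial cube $P_U\subseteq 2^U$ in such a way that
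\[
P_U|_{U'}\subseteq P_{U'}\qquad\text{whenever } U,U'\in\cU \text{ and } U'\subseteq U.
\]

\begin{proposition}\label{prop:gluing}
Let $(P_U)$ be a compatible system over $\cU$. Then $G=\bigcup_{U\in\cU}P_U$ is a partial cube. If every $U\in\cU$ has at most $e$ extreme points and $P_U$ shatters no subset of $U\setminus\ex(U)$ of size $d+1$, then $\vcd(G)\le e+d$.
\end{proposition}

\begin{proof}
Let $S\in P_U$ and $S'\in P_{U'}$, and put $U_0=U\cap U'$. Pass from $U$ to $U_0$ within $\cU$ by deleting one element at a time. By compatibility, the traces of $S$ on the intermediate sets belong to $G$. They yield a path of length $|S\setminus U_0|$ from $S$ to $S\cap U_0\in P_{U_0}$. Likewise, there is a path of length $|S'\setminus U_0|$ from $S'$ to $S'\cap U_0\in P_{U_0}$. Since $P_{U_0}$ is a partial cube, $S\cap U_0$ and $S'\cap U_0$ are joined by a path of length $|(S\triangle S')\cap U_0|$. Now $S\setminus U_0$ is disjoint from $U'\supseteq S'$, and $S'\setminus U_0$ is disjoint from $U\supseteq S$. Hence the three lengths add up to $|S\triangle S'|$, and $G$ is a partial cube.

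Suppose that $G$ shatters $Y$. Then $Y$ is contained in a member of $G$, and thus in a member of $\cU$. Let $U=\langle Y\rangle$ and $E=\ex(U)$, so that $E\subseteq Y$ by Lemma~\ref{lem:extreme}(ii). Given $Y'\subseteq Y\setminus E$, choose $U'\in\cU$ and $S\in P_{U'}$ with $S\cap Y=E\cup Y'$. Since $E\subseteq S\subseteq U'$, Lemma~\ref{lem:extreme}(i) gives $U\subseteq U'$. Therefore $S\cap U$ is a member of $P_U$, and its trace on $Y\setminus E$ is $Y'$. Thus $P_U$ shatters $Y\setminus E\subseteq U\setminus\ex(U)$, and $|Y|\le e+d$.
\end{proof}

\section{Line arrangements}

The pieces $P_U$ will come from sets of line arrangements with prescribed directions. In this section we first show that the regions of such arrangements give a partial cube. We then construct the particular arrangements that we need.

\subsection{Regions of a set of arrangements}
Let $(\lambda_y)_{y\in Y}$ be pairwise distinct real numbers. A vector $\psi\in\RR^Y$ describes the arrangement of the lines $\psi_y+\xi+\lambda_y\eta=0$, $y\in Y$, in the $(\xi,\eta)$-plane. Put
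\[
\pos(\psi)=\{y\in Y:\psi_y>0\},\qquad \Lambda=\{(\xi+\lambda_y\eta)_{y\in Y}:\xi,\eta\in\RR\},
\]
and, for $K\subseteq\RR^Y$, let
\[
\cR(K)=\{\pos(\psi):\psi\in\conv(K)+\Lambda\}.
\]
This family records the regions of all arrangements in the convex hull of $K$. Directly from the definition, $\cR(K)\subseteq\cR(K')$ if $K\subseteq K'$, and $\cR(K)|_{Y'}=\cR(K|_{Y'})$, where $K|_{Y'}$ is the coordinate projection of $K$ to $\RR^{Y'}$.

For a \emph{triple} $\tau=\{a,b,c\}\subseteq Y$ with $\lambda_a<\lambda_b<\lambda_c$, define the linear form
\[
\Delta_\tau(\psi)=(\lambda_c-\lambda_b)\psi_a-(\lambda_c-\lambda_a)\psi_b+(\lambda_b-\lambda_a)\psi_c.
\]
It vanishes on $\Lambda$. Its sign is the orientation of the triangle formed by the three lines, and it is zero when they are concurrent.

\begin{lemma}\label{lem:regions}
For every $K\subseteq\RR^Y$, the family $\cR(K)$ is a partial cube. If a triple $\tau$ satisfies $\Delta_\tau(\psi)\Delta_\tau(\psi')\ge0$ for all $\psi,\psi'\in K$, then $\cR(K)$ does not shatter $\tau$.
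\end{lemma}

\begin{proof}
The set $M=\conv(K)+\Lambda$ is convex and invariant under translations by $\Lambda$. Let $S=\pos(\psi)$ and $S'=\pos(\psi')$ with $\psi,\psi'\in M$. After subtracting a small positive constant from all coordinates, we may assume that $\psi$ and $\psi'$ have no zero coordinate. Translate the segment $[\psi,\psi']$ by $(\xi+\lambda_y\eta)_{y\in Y}$. If $(\xi,\eta)$ is small, the signs at the two ends do not change. For $y\ne y'$, the pairs $(\xi,\eta)$ for which the coordinates $y$ and $y'$ vanish at a common point of the translated segment form a segment or a point of the plane, because $\lambda_y\ne\lambda_{y'}$. Choose a small $(\xi,\eta)$ outside these finitely many sets. Along the translated segment, each coordinate in $S\triangle S'$ changes sign exactly once, no two of them at the same point, and the other coordinates keep their signs. This gives a path of length $|S\triangle S'|$ from $S$ to $S'$ in $\cR(K)$.

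Under the hypothesis of the second assertion, either $\Delta_\tau\ge0$ on all of $M$ or $\Delta_\tau\le0$ on all of $M$. But $\pos(\psi)\cap\tau=\{b\}$ forces $\Delta_\tau(\psi)<0$, while $\pos(\psi)\cap\tau=\{a,c\}$ forces $\Delta_\tau(\psi)>0$. So one of these two traces is missing.
\end{proof}

\subsection{Sweeping lines}
Let $T_k$ be the set of binary words of length less than $k$, viewed as a tree rooted at the empty word $\epsilon$. We write $a\preceq b$ if $a$ is a prefix of $b$, and $a\prec b$ if it is a proper prefix. Let
\[
A(b)=\{a\in T_k:a\prec b\},\qquad D(b)=\{c\in T_k: b\preceq c\}.
\]
Fix pairwise distinct reals $(\lambda_a)_{a\in T_k}$. A \emph{schedule} is a vector $t$ of positive integers indexed by $T_k$. Two schedules $t,t'$ are \emph{close at $b$} if they agree on $D(b)$ and $|t_a-t'_a|\le1$ for all $a\in A(b)$.

The next result moves each line $a$ across the origin in $n$ steps, the current step being $t_a$. The position of the line is allowed to depend on those of its ancestors. The key property is (c): a simultaneous single step of any of the ancestors of $b$ may collapse a triangle or open a collapsed one, but it never reverses one.

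\begin{proposition}\label{prop:sweep}
For every $k\ge1$ there are an integer $n$ with $2\le n\le 2^{k4^k}$ and a map $\varphi:[n]^{T_k}\to\RR^{T_k}$ with the following properties:
\begin{enumerate}[(a)]
\item $\varphi_a(t)$ depends only on the entries $t_c$ with $c\preceq a$;
\item $\varphi_a(t)<0$ if $t_a=1$, and $\varphi_a(t)>0$ if $t_a=n$;
\item if $t,t'\in[n]^{T_k}$ are close at $b$ and $\tau\subseteq A(b)\cup D(b)$ is a triple, then $\Delta_\tau(\varphi(t))\,\Delta_\tau(\varphi(t'))\ge0$.
\end{enumerate}
\end{proposition}

\begin{proof}
We eliminate variables from the leaves to the root, as in a linear version of cylindrical decomposition \cite{Co}. For each $a\in T_k$ we define a finite set $\cC_a$ of affine functions $\RR^{A(a)}\to\RR$, which are the positions at which the line $a$ will stop.

Suppose that $\cC_c$ has been defined for all $c\succ a$. For a triple $\tau\subseteq A(a)\cup D(a)$, let $\Gamma_a(\tau)$ be the set of words $c\succ a$ that are prefixes of an element of $\tau$. Choose one function from $\cC_c$ for each $c\in\Gamma_a(\tau)$, and substitute these functions for the variables $\psi_c$ in $\Delta_\tau$, starting with the longest words. The result is an affine function on $\RR^{A(a)\cup\{a\}}$. Let $\cA_a$ be the set of the functions obtained in this way, over all $\tau$ and all choices. The set $\cC_a$ consists of the constants $-1$ and $1$ and, for every $f\in\cA_a$ in which $\psi_a$ has a nonzero coefficient, of the affine function obtained by solving $f=0$ for $\psi_a$.

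For $\psi\in\RR^{A(a)}$ and $i\ge1$, let $g_a(\psi,i)$ be the $i$th smallest entry, counted with multiplicity, of the list $(\gamma(\psi))_{\gamma\in\cC_a}$. If $i>|\cC_a|$, let it be the largest entry. Each function $g_a(\cdot,i)$ is continuous. Given $\psi\in\RR^{A(a)}$ and a schedule $t$, we extend $\psi$ to a vector $E_a(\psi,t)\in\RR^{A(a)\cup D(a)}$ by applying the rule
\begin{equation}\label{eq:rule}
\psi_c=g_c\bigl(\psi|_{A(c)},t_c\bigr)
\end{equation}
to the words $c\in D(a)$ in order of increasing length. Set $n=\max_a|\cC_a|$ and $\varphi(t)=E_\epsilon(\varnothing,t)$, where $\varnothing$ denotes the empty vector. Property (a) is immediate. Property (b) and the inequality $n\ge2$ hold because each $\cC_a$ contains $-1$ and $1$. Property (c) follows from the next two claims.

Fix $a\in T_k$, $\psi\in\RR^{A(a)}$, and a triple $\tau\subseteq A(a)\cup D(a)$. For a schedule $t$ and $z\in\RR$, let $F_t(z)$ be the value of $\Delta_\tau$ at the vector obtained from $\psi$ by setting $\psi_a=z$ and then applying \eqref{eq:rule} to all $c\succ a$. The function $F_t$ is continuous, and
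\begin{equation}\label{eq:F}
\Delta_\tau(E_a(\psi,t))=F_t(g_a(\psi,t_a)).
\end{equation}

\begin{claim}\label{cl:sign}
On each open interval $J=(g_a(\psi,i),g_a(\psi,i+1))$, the function $F_t$ is everywhere positive, everywhere negative, or identically zero.
\end{claim}

\begin{proof}
Each application of \eqref{eq:rule} returns the value of a function from $\cC_c$. Hence for every $z$ there is some $f\in\cA_a$ with $F_t(z)=f(\psi,z)$. Each of the finitely many functions $f(\psi,\cdot)$ is either constant or has its unique zero in the list $(\gamma(\psi))_{\gamma\in\cC_a}$, and no entry of this list lies in $J$. So each of them is identically zero or has no zero in $J$.

Let $z_0\in J$ be a zero of $F_t$. Near $z_0$ the functions of the second kind are bounded away from zero, so by continuity $F_t$ vanishes in a neighborhood of $z_0$. The zero set of $F_t$ is therefore both open and closed in $J$, which proves the claim.
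\end{proof}

\begin{claim}\label{cl:noflip}
Let $t,t'$ be close at $b$ and let $\tau\subseteq A(b)\cup D(b)$ be a triple. Then for all $a\preceq b$ and all $\psi\in\RR^{A(a)}$,
\[
\Delta_\tau(E_a(\psi,t))\,\Delta_\tau(E_a(\psi,t'))\ge0.
\]
\end{claim}

\begin{proof}
Note that $\tau\subseteq A(a)\cup D(a)$ for every $a\preceq b$. We use induction along the path from $b$ to the root. If $a=b$, the two vectors coincide. Let $a\prec b$, and let $a'$ be the child of $a$ with $a'\preceq b$. Then $A(a')=A(a)\cup\{a\}$ and $F_t(z)=\Delta_\tau(E_{a'}((\psi,z),t))$, and similarly for $t'$. By the induction hypothesis,
\begin{equation}\label{eq:same}
F_t(z)F_{t'}(z)\ge0\qquad\text{for all } z\in\RR.
\end{equation}
Put $z_0=g_a(\psi,t_a)$ and $z_1=g_a(\psi,t'_a)$. By \eqref{eq:F} we have to show that $F_t(z_0)F_{t'}(z_1)\ge0$. Suppose that this product is negative. Then $z_0\ne z_1$ by \eqref{eq:same}, and since $|t_a-t'_a|\le1$, these two numbers are the ends of an interval $J$ as in Claim~\ref{cl:sign}. By that claim and continuity, $F_t$ has the sign of $F_t(z_0)$ throughout $J$, and $F_{t'}$ has the sign of $F_{t'}(z_1)$ throughout $J$. This contradicts \eqref{eq:same}.
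\end{proof}

Property (c) is the case $a=\epsilon$ of Claim~\ref{cl:noflip}. It remains to bound $n$. Let $n_j$ be the largest size of $\cC_a$ over the words $a$ of length $j$, and put $\pi_j=n_jn_{j+1}\cdots n_{k-1}$ and $\pi_k=1$. There are at most $8^k/6$ triples, and each set $\Gamma_a(\tau)$ contains at most three words of each length. Hence $n_j\le 2+8^k\pi_{j+1}^3/6\le 8^k\pi_{j+1}^3$, so that $\log_2\pi_j\le 3k+4\log_2\pi_{j+1}$. It follows that $\log_2n\le\log_2\pi_0\le k(4^k-1)$.
\end{proof}

\section{Layered systems}

In this section we construct the ground set of $G_k$, together with a set of partial functions on it and a conditional antimatroid. An integer $n\ge2$ is fixed throughout.

\subsection{The construction}
As in Zykov's construction of triangle-free graphs of large chromatic number \cite{Zy}, we take many copies of a smaller structure and connect them so that no choice of one element per copy escapes the connections. Two copies will be connected at most once. A standard random choice keeps the number of copies small.

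\begin{lemma}\label{lem:random}
Let $\cW$ be a set of size $s\ge2$ and let $N=8s^3$. There is a map $\mu:[N]^2\to\cW^2$ with the following property. For all $I,J\subseteq[N]$ of size at least $N/2$ and all maps $f:I\to\cW$ and $f':J\to\cW$, some $(p,q)\in I\times J$ satisfies $\mu(p,q)=(f(p),f'(q))$.
\end{lemma}

\begin{proof}
Choose the values of $\mu$ independently and uniformly. For fixed $I,J,f,f'$, the probability that there is no such pair is at most $(1-s^{-2})^{N^2/4}\le e^{-2Ns}$. The number of choices of $I,J,f,f'$ is at most $(s+1)^{2N}<e^{2Ns}$.
\end{proof}

The \emph{layered system} $\Sigma_k$ consists of a linearly ordered set $X_k$, an \emph{address} map $\alpha:X_k\to T_k$, and a set $\cW_k$ of \emph{states}. A state is a function $W:\dom(W)\to[n]$, where $\dom(W)\subseteq X_k$ is mapped bijectively onto $T_k$ by $\alpha$. In particular, each state $W$ defines a schedule $t^W\in[n]^{T_k}$ by $t^W_{\alpha(y)}=W(y)$.

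The system $\Sigma_1$ has a single element $x$, of address $\epsilon$. Its states are the $n$ functions $\{x\}\to[n]$.

Given $\Sigma_k$, take $N$ and $\mu$ from Lemma~\ref{lem:random} applied to $\cW_k$. The set $X_{k+1}$ consists of a new element $x$, the \emph{root}, and of pairwise disjoint copies $B_{i,p}$ of $X_k$, where $0\le i\le n$ and $p\in[N]$. We call $B_{i,p}$ a \emph{block} of \emph{layer} $i$. The copy in a block $B$ of a state $h\in\cW_k$ or of a set $V\subseteq X_k$ is denoted by $h^B$ or $V^B$. In the order of $X_{k+1}$ the root comes first. It is followed by the blocks, one after another and by nondecreasing layer, each ordered like $X_k$. The root has address $\epsilon$. The address of an element of $B_{i,p}$ is the letter $i \bmod 2$ followed by its address in $X_k$.

For $i\in[n]$ and $p,q\in[N]$, write $\mu(p,q)=(h,h')$. Let $W_{i,p,q}$ be the function that takes the value $i$ at $x$, coincides with the copy of $h$ in $B_{i-1,p}$ and with the copy of $h'$ in $B_{i,q}$, and is undefined elsewhere. These functions are the states of $\Sigma_{k+1}$. Since $i-1$ and $i$ have different parities, $\alpha$ maps their domains bijectively onto $T_{k+1}$. We record two immediate properties.
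\begin{itemize}
\item[{\bf (S1)}] The domain of a state meets exactly two blocks, and these two blocks determine the state.
\item[{\bf (S2)}] If $\dom(W)$ meets a block of layer $i$, then $W(x)\in\{i,i+1\}$.
\end{itemize}

\begin{lemma}\label{lem:thread}
Suppose that in every block $B$ of $\Sigma_{k+1}$ a copy $h_B$ of a state of $\Sigma_k$ has been chosen. Then there are blocks $B_0,\ldots,B_n$, with $B_i$ in layer $i$, and states $W_1,\ldots,W_n$ of $\Sigma_{k+1}$ such that $W_i(x)=i$ and $W_i$ extends both $h_{B_{i-1}}$ and $h_{B_i}$.
\end{lemma}

\begin{proof}
Put $R_0=[N]$. For $i\in[n]$, let $R_i$ be the set of those $q\in[N]$ for which there is $p\in R_{i-1}$ such that $W_{i,p,q}$ extends the states chosen in $B_{i-1,p}$ and in $B_{i,q}$. If $|R_{i-1}|\ge N/2$, then $|[N]\setminus R_i|<N/2$, since otherwise $I=R_{i-1}$ and $J=[N]\setminus R_i$ would violate Lemma~\ref{lem:random}. Hence $R_n\ne\varnothing$. Going back from an element of $R_n$ gives the required blocks and states.
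\end{proof}

\begin{lemma}\label{lem:size}
We have $|X_k|\le|\cW_k|\le n^{13^{k-1}}$.
\end{lemma}

\begin{proof}
This is clear for $k=1$. Let $s=|\cW_k|$, so that $s\ge n\ge2$. Then $|\cW_{k+1}|=nN^2=64ns^6\le s^{13}$, and by induction $|X_{k+1}|\le1+(n+1)Ns\le nN^2$.
\end{proof}

\subsection{The conditional antimatroid of a layered system}
We define $\cU_k\subseteq2^{X_k}$ recursively. Let $\cU_1=\{\varnothing,\{x\}\}$. The family $\cU_{k+1}$ consists of $\varnothing$ and of the sets of the following two types:
\begin{itemize}
\item[(I)] $\{x\}\cup V^B$, where $B$ is a block and $V\in\cU_k$ (possibly $V=\varnothing$);
\item[(II)] $\{x\}\cup I\cup I'$, where, for some state $W$ whose domain meets the two blocks $B$ and $B'$, the sets $I$ and $I'$ are nonempty initial segments of $\dom(W)\cap B$ and of $\dom(W)\cap B'$.
\end{itemize}

\begin{proposition}\label{prop:antimatroid}
The family $\cU_k$ is a conditional antimatroid in which every member has at most two extreme points. It contains all initial segments of the domains of states, and in particular these domains themselves.
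\end{proposition}

\begin{proof}
The case $k=1$ is clear, so assume the statement for $k$. A nonempty initial segment of the domain of a state of $\Sigma_{k+1}$ is of type (II) if it meets two blocks, and otherwise it is of type (I) by the induction hypothesis. The induction hypothesis also shows that the intersection of any member of $\cU_{k+1}$ with a block is a copy of a member of $\cU_k$.

Let $U,U'\in\cU_{k+1}$ be nonempty. If $U\cap U'$ meets at most one block, then it is of type (I), because $\cU_k$ is closed under intersection. If it meets two blocks, then $U$ and $U'$ are of type (II), and by (S1) they come from the same state. In this case $U\cap U'$ is of type (II).

It remains to find the extreme points of a nonempty member $U$ and to check (A).

\medskip\noindent
{\bf Case 1.} $U=\{x\}$. Then $\ex(U)=\{x\}$ and (A) is clear.

\medskip\noindent
{\bf Case 2.} $U=\{x\}\cup V^B$ with $V\ne\varnothing$. The members contained in $U$ are $\varnothing$ and the sets $\{x\}\cup (V')^B$ with $V'\in\cU_k$ and $V'\subseteq V$. Hence $\ex(U)=\ex(V)^B$. If $U'\subsetneq U$ is a member, then $U'\cap B\subsetneq V^B$, so (A) follows from the induction hypothesis.

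\medskip\noindent
{\bf Case 3.} $U=\{x\}\cup I\cup I'$ is of type (II). Let $y$ and $y'$ be the last elements of $I$ and $I'$. Each of $U\setminus\{y\}$ and $U\setminus\{y'\}$ is of type (I) or (II). A member containing both $y$ and $y'$ is of type (II) and, by (S1), comes from the same state as $U$. It therefore contains $U$. This gives both $\ex(U)=\{y,y'\}$ and (A).
\end{proof}

The next lemma says that a member of $\cU_k$ almost determines the values of a state on its non-extreme points. It is the link with Proposition~\ref{prop:sweep}.

\begin{lemma}\label{lem:close}
Let $U\in\cU_k$ be nonempty and let $W,W'$ be states whose domains contain $U$. Then there is $b\in T_k$ such that $|t^W_a-t^{W'}_a|\le1$ for all $a\in A(b)$ and one of the following holds:
\begin{enumerate}[(i)]
\item $\alpha(U\setminus\ex(U))\subseteq A(b)$;
\item $\alpha(U)\subseteq A(b)\cup D(b)$, and $t^W$ and $t^{W'}$ agree on $D(b)$.
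\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $k$. If $U=\{x\}$, then (i) holds with $b=\epsilon$; this covers $k=1$. If $U$ is of type (II), then $W=W'$ by (S1), and (ii) holds with $b=\epsilon$.

Otherwise $U=\{x\}\cup V^B$, where $V\ne\varnothing$ and $B$ is a block of some layer $i$. The restrictions of $W$ and $W'$ to $B$ are copies of states $h,h'$ of $\Sigma_{k-1}$ whose domains contain $V$. Let $b'$ be the word provided by induction for $V,h,h'$, and let $b$ be the letter $i\bmod2$ followed by $b'$. Prefixing this letter maps $D(b')$ onto $D(b)$ and $A(b')$ onto $A(b)\setminus\{\epsilon\}$. Moreover, $|W(x)-W'(x)|\le1$ by (S2), and $\ex(U)=\ex(V)^B$ by Case~2 above. Hence $b$ has the required properties.
\end{proof}

\section{COMs fitting a layered system}

In this section we prove the lower bound. Only the values $1$ and $n$ of the states matter here. We say that a sign vector $Z$ \emph{fits} a partial function $W$ with values in $[n]$ if
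\[
Z_y=-1\ \text{ whenever } W(y)=1,\qquad Z_y=+1\ \text{ whenever } W(y)=n.
\]
A set of sign vectors fits $W$ if one of its vectors does, and it fits $\Sigma_k$ if it fits every state of $\Sigma_k$.

\begin{proposition}\label{prop:lower}
Let $\cL$ be a system of sign vectors, on a ground set containing $X_k$, that satisfies {\rm (C)} and {\rm (SE)}. If $\cL$ fits $\Sigma_k$, then $\cL$ shatters a subset of $X_k$ of size $k$.
\end{proposition}

\begin{proof}
Let $x$ be the root of $\Sigma_k$ (its only element, if $k=1$). Some state takes the value $1$ at $x$, and some state takes the value $n$. So $\cL$ contains vectors $Z^-$ and $Z^+$ with $Z^-_x=-1$ and $Z^+_x=+1$. This settles the case $k=1$. For $k\ge2$ we use induction. The system $\cL^0=\{Z\in\cL:Z_x=0\}$ again satisfies (C) and (SE).

\begin{claim}\label{cl:block}
There is a block $B$ such that $\cL^0$ fits the copies in $B$ of all states of $\Sigma_{k-1}$.
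\end{claim}

\begin{proof}
Otherwise, choose in every block $B$ a copy $h_B$ of a state that $\cL^0$ does not fit. Take $B_0,\ldots,B_n$ and $W_1,\ldots,W_n$ from Lemma~\ref{lem:thread}, and let $Z^i\in\cL$ fit $W_i$. Then $Z^i$ fits $h_{B_i}$, so $Z^i_x\ne0$. Since $Z^1_x=-1$ and $Z^n_x=+1$, there is $i<n$ with $Z^i_x=-1$ and $Z^{i+1}_x=+1$. By (SE), some $Z\in\cL^0$ agrees with $Z^i$ and $Z^{i+1}$ wherever these two vectors agree. As both of them fit $h_{B_i}$, so does $Z$. This contradicts the choice of $h_{B_i}$.
\end{proof}

By the induction hypothesis, applied to the copy of $\Sigma_{k-1}$ on the block $B$ of Claim~\ref{cl:block}, the system $\cL^0$ shatters a set $Y\subseteq B$ of size $k-1$. The vectors $Z\circ Z^-$ and $Z\circ Z^+$ with $Z\in\cL^0$ belong to $\cL$, and they realize all sign patterns on $Y\cup\{x\}$.
\end{proof}

For covers, each step of the recursion can be used to halve the number of systems.

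\begin{proposition}\label{prop:cover}
Let $0\le\rho<k$ be integers. Let $\cL_1,\ldots,\cL_r$, where $r\le2^\rho$, be systems of sign vectors satisfying {\rm (C)} and {\rm (SE)}, each on a ground set containing $X_k$. If their union fits $\Sigma_k$, then one of them shatters a set of size $k-\rho$.
\end{proposition}

\begin{proof}
We use induction on $\rho$, the case $\rho=0$ being Proposition~\ref{prop:lower}. Let $\rho\ge1$. Repeating systems if necessary, we may assume that $r=2^\rho$, and we divide the systems into two groups of size $2^{\rho-1}$. If there is a block in which the union of one group fits the copies of all states of $\Sigma_{k-1}$, then we conclude by the induction hypothesis for $k-1$ and $\rho-1$.

Suppose that there is no such block. In each block of an even layer choose a copy of a state that is fitted by no system of the first group. In each block of an odd layer choose one that is fitted by no system of the second group. The state $W_1$ of Lemma~\ref{lem:thread} extends a chosen state of layer $0$ and a chosen state of layer $1$. Hence no system fits $W_1$, a contradiction.
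\end{proof}

\section{Completions and covers of four-dimensional partial cubes}

We now combine the results of the previous sections.

\begin{theorem}\label{thm:main}
For every $k\ge1$ there is a partial cube $G_k$, on a ground set of size at most $2^{2^{7k}}$, with the following properties:
\begin{enumerate}[(i)]
\item $\vcd(G_k)\le4$;
\item every COM completion of $G_k$, and in particular every ample completion, has VC-dimension at least $k$;
\item if $r$ COMs (in particular, $r$ ample families) cover $G_k$, then one of them has VC-dimension at least $k-\lceil\log_2r\rceil$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $n$ and $\varphi$ from Proposition~\ref{prop:sweep}, and construct $\Sigma_k$ and $\cU_k$ with this $n$. By Lemma~\ref{lem:size}, $\log_2|X_k|\le k4^k13^{k-1}\le104^k\le2^{7k}$.

For $y\in X_k$ put $\lambda_y=\lambda_{\alpha(y)}$. To a state $W$ we associate the vector $\psi^W\in\RR^{\dom(W)}$ given by $\psi^W_y=\varphi_{\alpha(y)}(t^W)$. For $U\in\cU_k$ let
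\[
K_U=\{\psi^W|_U:\ W\in\cW_k,\ U\subseteq\dom(W)\}.
\]
If $K_U=\varnothing$, put $P_U=\varnothing$. Otherwise the elements of $U$ have distinct addresses, so the numbers $\lambda_y$, $y\in U$, are distinct, and we put $P_U=\cR(K_U)$. Finally, let
\[
G_k=\bigcup_{U\in\cU_k}P_U.
\]
Each $P_U$ is a partial cube by Lemma~\ref{lem:regions}. If $U'\subseteq U$ are members of $\cU_k$, then $K_U|_{U'}\subseteq K_{U'}$, and hence $P_U|_{U'}\subseteq P_{U'}$. Thus $(P_U)$ is a compatible system, and $G_k$ is a partial cube by Propositions~\ref{prop:gluing} and~\ref{prop:antimatroid}.

\begin{claim}\label{cl:two}
For every $U\in\cU_k$, the family $P_U$ shatters no triple $\tau\subseteq U\setminus\ex(U)$.
\end{claim}

\begin{proof}
By Lemma~\ref{lem:regions} it suffices to show that $\Delta_\tau(\psi^W)\Delta_\tau(\psi^{W'})\ge0$ for any two states $W,W'$ whose domains contain $U$. Equivalently, we have to show that
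\[
\Delta_{\alpha(\tau)}(\varphi(t^W))\,\Delta_{\alpha(\tau)}(\varphi(t^{W'}))\ge0.
\]
Take $b$ from Lemma~\ref{lem:close}. In case (ii) of that lemma, $t^W$ and $t^{W'}$ are close at $b$, and Proposition~\ref{prop:sweep}(c) applies. In case (i), let $t'$ be the schedule that equals $t^W$ on $D(b)$ and $t^{W'}$ elsewhere. By Proposition~\ref{prop:sweep}(a), the vectors $\varphi(t')$ and $\varphi(t^{W'})$ agree on $A(b)$, which contains $\alpha(\tau)$. Since $t^W$ and $t'$ are close at $b$, Proposition~\ref{prop:sweep}(c) applies again.
\end{proof}

By Claim~\ref{cl:two} and Proposition~\ref{prop:antimatroid}, we can apply Proposition~\ref{prop:gluing} with $e=d=2$. This proves (i).

For every state $W$ we have $\dom(W)\in\cU_k$, so $\pos(\psi^W)$ is a vertex of $G_k$. By Proposition~\ref{prop:sweep}(b), this vertex contains all $y$ with $W(y)=n$ and no $y$ with $W(y)=1$. Hence every tope whose trace on $X_k$ is this vertex fits $W$. Consequently, the union of any COMs covering $G_k$ fits $\Sigma_k$. Assertion (iii) is trivial if $\lceil\log_2r\rceil\ge k$, and otherwise it follows from Proposition~\ref{prop:cover} with $\rho=\lceil\log_2r\rceil$. Assertion (ii) is the case $r=1$.
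\end{proof}

\begin{corollary}\label{cor:nobound}
For all positive integers $r$ and $D$ there is a partial cube of VC-dimension at most $4$ that cannot be covered by $r$ COMs, or by $r$ ample families, of VC-dimension at most $D$.
\end{corollary}

\begin{proof}
Take $G_k$ with $k=D+1+\lceil\log_2r\rceil$.
\end{proof}

\begin{corollary}\label{cor:rate}
For every $m\ge2^{128}$, the hypercube $Q_m$ has an isometric subgraph of VC-dimension at most $4$ all of whose COM completions have VC-dimension at least $\lfloor\frac17\log_2\log_2m\rfloor$.
\end{corollary}

\begin{proof}
For $k=\lfloor\frac17\log_2\log_2m\rfloor$, the graph $G_k$ is an isometric subgraph of a face of $Q_m$.
\end{proof}

We conclude by showing that the graphs $G_k$ are easy to compress. A \emph{sample} of a family $\cS\subseteq2^X$ is a set $Y\subseteq X$ whose elements are labeled positive or negative according to their membership in some $S\in\cS$. A \emph{labeled compression scheme of size $d$} selects from each sample at most $d$ labeled elements, from which alone one reconstructs a subset of $X$ that agrees with the whole sample. We use two known results. Every partial cube of VC-dimension at most $2$ is contained in an ample family of VC-dimension at most $2$ \cite{ChKnPh1}, and every ample family of VC-dimension $d$ has a labeled compression scheme of size $d$ \cite{MoWa}. We combine them with the compression of intersection-closed families to generating sets from \cite{HeSlWa}.

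\begin{proposition}\label{prop:compression}
The partial cube $G_k$ has a labeled compression scheme of size $4$.
\end{proposition}

\begin{proof}
For $U\in\cU_k$ with $P_U\ne\varnothing$, let $H_U$ be the trace of $P_U$ on $U\setminus\ex(U)$. By Claim~\ref{cl:two}, it is a partial cube of VC-dimension at most $2$. By the two results just quoted, we can fix a labeled compression scheme of size $2$ for each $H_U$.

Consider a sample $Y$ labeled according to $S\in P_{U'}$. Put $U=\langle S\cap Y\rangle$ and $E=\ex(U)$. Then $U\subseteq U'$, so $S\cap U\in P_U$, and $Y\cap(U\setminus E)$ is a sample of $H_U$. We keep the at most two elements that the scheme of $H_U$ selects from it. We also keep $E$, which consists of at most two positive elements of $Y$.

The set $Y'$ of kept positive elements satisfies $E\subseteq Y'\subseteq U$, so $\langle Y'\rangle=U$ by Lemma~\ref{lem:extreme}(i). Thus $U$ and $E$ can be recovered. From the kept elements outside $E$, the scheme of $H_U$ reconstructs a set $S'\subseteq U\setminus E$. The set $E\cup S'$ agrees with the sample on $Y\cap U$. It also agrees with it on $Y\setminus U$, where all labels are negative.
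\end{proof}

\section{Final remarks}

Let $c(d)$ be the supremum, over all partial cubes of VC-dimension at most $d$, of the least VC-dimension of an ample completion. Partial cubes of VC-dimension $1$ are trees, so $c(1)=1$. By \cite{ChKnPh1} and \cite{ChKnPh2} we have $c(2)=2$ and $c(3)\ge4$. Theorem~\ref{thm:main} gives $c(d)=\infty$ for all $d\ge4$. One case is left.

\begin{question}
Is $c(3)$ finite?
\end{question}

In our construction two dimensions are spent on the plane in which the lines move, and two on the pairs of blocks that a state connects. We do not see how to save one of them.

We have made no attempt to optimize the doubly logarithmic rate in Corollary~\ref{cor:rate}. It would be interesting to know whether four-dimensional isometric subgraphs of $Q_m$ can require completions of VC-dimension logarithmic, or even polynomial, in $m$.

Finally, the sample compression conjecture remains open for partial cubes. By Corollary~\ref{cor:nobound}, it cannot be deduced from the known cases of ample families and COMs by completing or covering. Proposition~\ref{prop:compression} shows that those cases can still be useful when the completion is allowed to depend on a few elements of the sample. It would be worth knowing how far this weaker reduction extends.

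\end{document}
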